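# How Long Must a Linear Head Be Tuned to Become Stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Training for more iterations is a standard remedy for unstable fine-tuning. For head tuning, Fu, So and Collier (2023) explain it by a leave-one-out stability bound that decays like $\log\log t/\log t$, with data-dependent constants. We determine how far this dependence on $t$ can be improved. Consider logistic regression in a fixed dimension $d\ge 6$, with $n$ samples, margin $\gamma\le n^{-2}$, learning rate $\eta\le1$ and $\eta t\ge n^{10}$. We prove that the worst-case normalized leave-one-out stability is

$$\min\Big\{1,\ \frac1{\gamma\sqrt{n\eta t}}+\frac1{\sqrt n\,\log(2+\gamma^2\eta t)}+\frac1n\Big\}$$

up to powers of $\log n$, uniformly in $t$ and $\gamma$. The upper bound holds for every separable dataset and every $t$. The first term is attained by i.i.d. data in $\mathbb R^6$ on which the head computes a parity of the sample. After order $1/(n\eta\gamma^2)$ steps, deleting one random sample still turns this head by a constant angle with constant probability, although its limit has stability $O(1/n)$. Averaging any number of heads does not remove the effect.

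## 1 Introduction

Head tuning freezes a pre-trained encoder and trains a linear classifier on its features. It is the simplest setting in which to study the observation of Mosbach et al. (2021) that longer training stabilizes fine-tuning. Fu et al. (2023) measure how much the *direction* of the head changes when one sample is deleted. Their Theorem 2 bounds this change by $C\log\log t/\log t$ plus a term for the max-margin limit. The proof compares each of the two runs with its own limit, using the rate of Soudry et al. (2018).

This leaves the role of the iteration number unclear. The bound needs exponentially many steps in $1/\epsilon$ to certify stability $\epsilon$, although two runs can be close to each other long before either is close to its limit. It also does not tell us whether any term in $t$ is needed for i.i.d. data.

In this paper, we answer both questions (Table 1). For the upper bound, we compare the two runs directly and show that the remaining samples resist the deletion of all but a few points at each step. For the lower bounds, we construct data that exhibit each term.

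| Term | Cause | Lower bound |
|---|---|---|
| $1/(\gamma\sqrt{n\eta t})$ | The separating direction is learned slowly | Theorem 2 (i.i.d.) |
| $1/(\sqrt n\log(2+\gamma^2\eta t))$ | An early difference is never erased | Theorem 3 (fixed dataset) |
| $1/n$ | A support vector is deleted | Theorem 2 (i.i.d.) |

*Table 1: The three terms of the upper bound in Theorem 1.*

We make four contributions. (1) We prove a finite-time stability bound with no data-dependent constants. (2) We construct an i.i.d. distribution in dimension six on which the head is unstable as late as that bound allows, up to logarithms. (3) We determine the worst-case rate and the number of steps needed for stability. (4) We show that multiple heads do not improve the first term.

## 2 Theoretical Analysis

### 2.1 Notation

Let $z_j\in\mathbb R^d$ be the $j$th encoded feature multiplied by its label, scaled so that $\|z_j\|\le1$. Let $S=(z_1,\dots,z_n)$ with $n\ge2$, and let $S^i$ omit $z_i$. The margin is $\gamma_S=\max_{\|u\|=1}\min_j u\cdot z_j$. Put

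$$\ell(m)=\log(1+e^{-m}),\qquad g(m)=-\ell'(m)=\frac1{1+e^m},\qquad L(w)=\frac1n\sum_{j}\ell(w\cdot z_j).$$

Following Schliserman and Koren (2022), $L^i$ drops the $i$th term and keeps the factor $1/n$. We write $w_t$ and $w_t^i$ for the gradient descent iterates on $L$ and $L^i$, started at $0$ with learning rate $\eta\in(0,1]$. We set $\tau=\eta t$. The symbols $c,C,n_0$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

**Definition 1 (Normalized Leave-one-out Model Stability, after Fu et al., 2023).** For separable $S$ and $t\ge1$, let

$$\sigma_t(S)=\frac1n\sum_{i=1}^n\left\|\frac{w_t}{\|w_t\|}-\frac{w_t^i}{\|w_t^i\|}\right\|.$$

If $S$ is i.i.d., or is a fixed dataset in random order, then $\mathbb E\,\sigma_t(S)$ is the quantity in their Definition 2.

An intercept is one more coordinate, so our upper bound covers it. The lower bounds also carry over. Encoded features $Byz$ with label $y$ give the vectors $(Bz,-y)/\sqrt{1+B^2}$. These tend to $(z,0)$ as $B\to\infty$, and the $t$th iterate is continuous in the data.

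### 2.2 Stability Upper Bound for Head Tuning

**Theorem 1 (Finite-Time Stability Bound).** *For every $S$ with $\gamma_S\ge\gamma>0$ and every $t\ge1$,*

$$\sigma_t(S)\le C\log^2 n\left(\frac{d}{\gamma\sqrt{n\eta t}}+\frac{\sqrt{d/n}}{\log(2+\gamma^2\eta t)}+\frac dn\right).$$

The proof is in Appendix A.1. The bound decays polynomially in $t$ down to about $\sqrt{d/n}$, and only then becomes logarithmic. Its last term is, up to logarithms, the classical bound for the limit. Indeed, some $d$ samples determine the max-margin solution, so its stability is at most $2d/n$.

### 2.3 Stability Lower Bounds for Head Tuning

A fixed dataset can be made unstable by balancing two opposing groups exactly. Under i.i.d. sampling, such a tie has probability of order $n^{-1/2}$. One might therefore expect random data in low dimension to be stable at all times. This is false.

**Theorem 2 (Instability on I.I.D. Data).** *Let $n\ge n_0$, $0<\gamma\le1/2$ and $\eta t\ge n^{10}$. There is a finitely supported distribution on the unit ball of $\mathbb R^6$, with margin at least $\gamma$, such that an i.i.d. sample satisfies, for every $i$,*

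$$\Pr\left[\left\|\frac{w_t}{\|w_t\|}-\frac{w_t^i}{\|w_t^i\|}\right\|\ge\frac1{10}\right]\ \ge\ c\left(\min\Big\{1,\frac1{\gamma\sqrt{n\eta t}}\Big\}+\frac1n\right).$$

The distribution depends on $n$, $\gamma$ and $\eta t$. It is described in Section 3.1 and analyzed in Appendix A.2. When $n^{10}\le\eta t\le1/(n\gamma^2)$, the theorem gives $\mathbb E\,\sigma_t(S)\ge c$, while the limit has stability at most $12/n$. Longer training can thus improve stability by a factor of order $n$.

**Theorem 3 (Logarithmic Memory).** *Let $n\ge n_0$, $0<\gamma\le n^{-2}$, $\gamma^2\eta t\ge1$ and $\log(2+\gamma^2\eta t)\le\sqrt n$. There is a dataset $S$ in $\mathbb R^4$, depending only on $n$ and $\gamma$, with $\gamma_S\ge\gamma$ and*

$$\sigma_t(S)\ge\frac{c}{\sqrt n\,\log n\,\log(2+\gamma^2\eta t)}.$$

The proof is in Appendix A.3. So a logarithmic tail in $t$ does occur, with a coefficient of about $n^{-1/2}$. The three theorems combine as follows.

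**Corollary 1 (Worst-Case Rate and Stabilization Time).** *Let $n\ge n_0$ and $d\ge6$. Let $\sigma_t^*$ be the supremum of $\sigma_t(S)$ over datasets in $\mathbb R^d$ with $\gamma_S\ge\gamma$.*

*(a) If $\gamma\le n^{-2}$ and $\eta t\ge n^{10}$, then $c\Psi/\log n\le\sigma_t^*\le Cd\,\Psi\log^2n$, where*

$$\Psi=\min\Big\{1,\ \frac1{\gamma\sqrt{n\eta t}}+\frac1{\sqrt n\log(2+\gamma^2\eta t)}+\frac1n\Big\}.$$

*(b) Let $\gamma\le n^{-6}$ and $Cd\log^2n/\sqrt n\le\epsilon\le c$. The least $T$ such that $\sigma_t^*\le\epsilon$ for all $t\ge T$ satisfies*

$$\frac{c}{\eta\gamma^2n\epsilon^2}\le T\le\frac{Cd^2\log^4n}{\eta\gamma^2n\epsilon^2}.$$

*Part (b) also holds for the worst-case expected stability of i.i.d. samples.*

### 2.4 Stability Lower Bound for Multi-Head Loss

Corollary 2 of Fu et al. (2023) multiplies the term in $t$ by $H^{-1/2}$ when $H$ heads are averaged. Its constants are unspecified. The next result shows that no such gain holds in the worst case.

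**Corollary 2 (Lower Bound for Multiple Heads).** *Theorem 2 holds, with the same distribution and constants, when each run outputs the average of any number of heads. Each head uses learning rate $\eta$ and may start anywhere in the unit ball.*

Their loss has a factor $1/H$, so a learning rate $\eta$ on it gives each head the rate $\eta/H$. For $\eta t/H\ge n^{10}$, the first term of the lower bound is then *multiplied* by $\sqrt H$, up to the cap at $1$. Both corollaries are proved in Appendix A.4.

## 3 Constructions

### 3.1 Parity Distribution

Fix a large integer $N\le n/2$, and set

$$\alpha=1.01,\qquad \kappa=\frac{\alpha-1}{2\alpha^2N^2},\qquad P=N^3 .$$

We use variables $\theta=(p,a,h,\xi)$ and abbreviate $b=p/\log N$ and $A=\alpha Na$. Each atom is given by a linear form $\lambda(\theta)$.

| Atom | Linear form | Probability of each |
|---|---|---|
| Two voters | $p+a$ and $p-a$ | $N/(2n)$ |
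| Anchor | $-p-h$ | $1/n$ |
| Walls | $Ph$, and $P\big(h-\kappa[2jA-(j^2-1)b-(-1)^j\xi]\big)$ for integers $\lvert j\rvert\le N^{2/3}$ | $N^{1/4}/n$ |

The voters make $A$ approximate the difference $k$ of their counts. The anchor pushes $h$ down onto the walls. The walls are tangents to a parabola, tilted alternately in $\xi$, so the best $\xi$ has sign $(-1)^k$. Deleting any voter flips this sign.

To embed the atoms in $\mathbb R^6$, put $R=\sqrt{\tau\kappa/(400n)}$ and write

$$w=(4Pp,\ 4Pa,\ 4Ph,\ R\xi,\ w[5],\ w[6]).$$

The form $\lambda$ becomes the vector $z$ with $w\cdot z=\lambda(\theta)+\sqrt2\gamma\,w[5]$. All remaining probability is placed on $e_6$. The direction $(e_5+e_6)/\sqrt2$ has margin at least $\gamma$. Every coefficient of every form has absolute value at most $P$, so $\|z\|\le1$ once $R\ge4P$.

The large scale $R$ makes $\xi$ visible in the direction of $w$. Only the anchor is misclassified near the optimum in $\theta$, so $w[5]$ grows slowly and takes a long time to hide $\xi$.

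### 3.2 Ratchet Dataset

Put $M=8\log n$, $m=\lfloor n/(100M)\rfloor$ and $\beta=\gamma\sqrt n$. The dataset consists of

- $n-2m-2$ majority points $(\frac1{2M},0,0,\gamma)$;
- $m$ copies of each of the minority points $(-\frac12,\pm\beta,0,\gamma)$;
- one copy of each of the ratchet points $(0,\pm\frac12,\frac12,\gamma)$.

The minority points stay badly misclassified for a long time. Their loss is then almost linear, so deleting one makes $w[2]$ drift freely. The ratchet points copy this drift into $w[3]$, which never decreases.

## 4 Related Works

The closest bound for gradient descent is that of Schliserman and Koren (2022), who build on Hardt et al. (2016) and Lei and Ying (2020). They prove $\frac1n\sum_i\|w_t-w_t^i\|\le\frac\eta n\sum_{s\le t}L(w_s)$. Their argument with $g$ in place of $\ell$, together with the perceptron lower bound on $\|w_t\|$, gives $\sigma_t(S)\le2/(\gamma n)$. This is dimension-free, but it does not improve with $t$ and is vacuous for $\gamma\le1/n$. Theorem 1 covers that range. Charles and Papailiopoulos (2018) show instability of gradient descent using a non-convex loss.

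Leave-one-out analysis of the max-margin limit goes back to Vapnik and Chervonenkis (1974); see also Kutin and Niyogi (2002) and Raginsky and Recht (2026). These results do not concern finite iterates. We take the comparison with a multiple of the max-margin direction from Ji and Telgarsky (2018).

Lemma 2 below is the known bound on $\ell_1$ sensitivities from well-conditioned bases (Dasgupta et al., 2009). Munteanu et al. (2018) use sensitivities for logistic coresets, under a complexity parameter that is infinite on separable data. We apply them to gradient-weighted features at each iterate. The parity distribution is related in spirit to the oscillating regularization paths of Gärtner et al. (2012), although here the oscillation is driven by sampling noise.

## 5 Conclusion

In fixed dimension and for small margins, we determine the worst-case stability of logistic head tuning up to powers of $\log n$. Longer training is necessary even for i.i.d. data, polynomially many steps reach stability about $n^{-1/2}$, and extra heads are no substitute.

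The results concern the direction of the weights and make no claim about test accuracy. We have not optimized the condition $\eta t\ge n^{10}$ or the dependence on $d$. The logarithmic term is proved necessary only for fixed datasets, so the exact i.i.d. rate below $n^{-1/2}$ remains open.

# Appendix. Supplementary Material

## A.1 Proof of Theorem 1

Lemmas 1 and 2 collect known facts. Lemma 3 controls one step, and Lemma 4 controls a window of steps. We then sum over windows of doubling length. Note that $L$ and $L^i$ are convex and $\frac14$-smooth, and that $g\le\ell$.

**Lemma 1 (Nesterov, 2018; Beck and Teboulle, 2009).** *Let $f\ge0$ be convex and $\frac14$-smooth, and let $v_{s+1}=v_s-\eta\nabla f(v_s)$ with $\eta\le1$.*

*(a) $\|\nabla f(u)-\nabla f(v)\|^2\le\frac14(\nabla f(u)-\nabla f(v))\cdot(u-v)$, and the gradient step is non-expansive.*

*(b) $f(v_{s+1})\le f(v_s)-\frac\eta2\|\nabla f(v_s)\|^2$, and $\|\nabla f(v_s)\|$ is non-increasing. Hence $\|\nabla f(v_s)\|^2\le 2f(v_0)/(\eta(s+1))$.*

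*(c) For every $u$, $\ 2\eta\sum_{s=1}^t(f(v_s)-f(u))\le\|v_0-u\|^2-\|v_t-u\|^2$.*

**Lemma 2.** *Any vectors $a_1,\dots,a_m\in\mathbb R^d$ can be reordered so that $|a_k\cdot\delta|\le\frac dk\sum_{j\le k}|a_j\cdot\delta|$ for all $k$ and $\delta$.*

*Proof.* The space $V=\{(a_j\cdot\delta)_{j\le m}:\delta\in\mathbb R^d\}$ has dimension at most $d$. By Auerbach's lemma, it has a basis $(v^l)$ with $\|v^l\|_1=1$ in which every $v\in V$ has coefficients of absolute value at most $\|v\|_1$. Thus $|v_j|\le\|v\|_1\sum_l|v^l_j|$. Some $j$ has $\sum_l|v_j^l|\le d/m$. Place it last and induct. ∎

**Lemma 3.** *Fix $w$ and $\Lambda\ge L(w)$. Put $m_j=w\cdot z_j$ and $g_j=g(m_j)$. The indices can be split into $O(\log n)$ ordered classes with the following property. For any $\delta$, let $u_j=\delta\cdot z_j$ and $D_j=(g(m_j-u_j)-g_j)u_j\ge0$. If the rank $k_i$ of $i$ in its class is at least $24d$, then*

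$$2g_iu_i-\sum_{j\ne i}D_j\lesssim\frac{g_i+\Lambda}{k_i}\Big(d^2+dn\Lambda+dn\|\nabla L(w)\|\|\delta\|\Big).$$

*Proof.* One class is $\{j:m_j<0\}$. Split the other indices according to whether $g_j\le\Lambda$ or $g_j\in(2^{l-1}\Lambda,2^l\Lambda]$ with $l\ge1$. Since $g_j\le n\Lambda$, there are $O(\log n)$ classes. Order each by applying Lemma 2 to the vectors $g_jz_j$.

We may assume $u_i>0$. Write $k=k_i$, and write $j\prec i$ for earlier members of the class. Since $k\ge2d$,

$$2g_iu_i\le\frac{4d}k\sum_{j\prec i}g_j|u_j|.\tag{1}$$

Suppose $m_i\ge0$. For $m\ge0$ and $|x|\le1$, we have $|g'(m+x)|\ge|g'(m)|/e\ge g(m)/6$. So for $j\prec i$ and $\vartheta\in[0,1]$,

$$D_j\ge\tfrac16g_j\min\{u_j^2,|u_j|\}\ge\tfrac16g_j(\vartheta|u_j|-\vartheta^2).$$

Take $\vartheta=24d/k$, and use (1) and $g_j\le2(g_i+\Lambda)$. This gives

$$\sum_{j\prec i}D_j\ge2g_iu_i-192d^2(g_i+\Lambda)/k,$$

as required.

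Suppose $m_i<0$, so that $g_i>1/2$. Convexity and $\ell\ge0$ give $g(m_j-u_j)u_j\ge-\ell(m_j)$. Hence $g_j\max\{-u_j,0\}\le D_j+\ell(m_j)$ for every $j$. Since $\sum_jg_ju_j=-n\nabla L(w)\cdot\delta$ and $u_i>0$,

$$\sum_jg_j|u_j|\le n\|\nabla L(w)\|\|\delta\|+2\sum_{j\ne i}D_j+2n\Lambda.$$

Insert this into (1) and use $8d/k\le1$. ∎

**Lemma 4.** *Let $v_s$ and $v_s^i$ be gradient descent iterates on $L$ and $L^i$ from a common point $v_0$. Suppose $\eta m\le\Delta$, $L(v_0)\le\Lambda$ and $\Delta\|\nabla L(v_0)\|^2\le4\Lambda$. Then*

$$\sum_i\|v_m-v_m^i\|\lesssim\log n\,\big(d\sqrt{\Delta\Lambda}+\Lambda\sqrt{dn\Delta}\big).$$

*Proof.* We first bound the weights $g_j^*=\max_{s\le m}g(v_s\cdot z_j)$. Put $\nabla_s=\nabla L(v_s)$ and $Q_s=(\nabla_{s+1}-\nabla_s)\cdot(v_{s+1}-v_s)$. By Lemma 1(a),

$$\|\nabla_{s+1}\|^2=\|\nabla_s\|^2-2Q_s/\eta+\|\nabla_{s+1}-\nabla_s\|^2\le\|\nabla_s\|^2-Q_s/\eta.$$

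Thus $\sum_sQ_s\le\eta\|\nabla_0\|^2$. Since $|(\sqrt g)'|^2\le|g'|/4$, Cauchy–Schwarz gives

$$\big(\sqrt{g(x)}-\sqrt{g(y)}\big)^2\le\tfrac14|x-y|\,|g(x)-g(y)|.$$

So at step $s$, the squared increments of $\sqrt{g(v_s\cdot z_j)}$ sum over $j$ to at most $nQ_s/4$. Cauchy–Schwarz over the $m$ steps yields

$$\sum_jg_j^*\le2n\Lambda+2m\cdot\frac n4\eta\|\nabla_0\|^2\le4n\Lambda.\tag{2}$$

Next, let $\delta_s=v_s-v_s^i$. By Lemma 1(b), step $s$ of either run has length at most $b_s=\sqrt{2\eta\Lambda/(s+1)}$, and $\sum_{s<m}b_s\le3\sqrt{\Delta\Lambda}$. Therefore

$$\|\delta_{s+1}\|\le\|\delta_s\|+2b_s,\qquad\|\nabla_s\|\|\delta_s\|\le12\Lambda.\tag{3}$$

Use the notation of Lemma 3 with $w=v_s$ and $\delta=\delta_s$, and call the ranks $k_i(s)$. The ordered classes depend only on $v_s$ and $\Lambda$. Put $D=\sum_{j\ne i}D_j$ and $q=\nabla L^i(v_s)-\nabla L^i(v_s^i)$. Then $q\cdot\delta_s=D/n$, $\|q\|^2\le D/(4n)$, and $\delta_{s+1}=\delta_s-\eta q+\frac\eta ng_iz_i$. Expanding the square gives

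$$\|\delta_{s+1}\|^2-\|\delta_s\|^2\le\frac\eta n\Big(2g_iu_i-D+\frac{2g_i}n\Big).$$

If $k_i(s)\ge24d$, then by Lemma 3 and (3) the right side is at most

$$a_{i,s}=C\,\frac\eta n\,\frac{(g_i^*+\Lambda)(d^2+dn\Lambda)}{k_i(s)}.$$

At the other steps we use the first inequality of (3). For nonnegative numbers, $(x+\sqrt y)^2+a\le(x+\sqrt{y+a})^2$. Induction therefore gives

$$\|\delta_m\|\le2\sum_{s:\,k_i(s)<24d}b_s+\Big(\sum_sa_{i,s}\Big)^{1/2}.$$

At each step, $O(d\log n)$ indices have rank below $24d$, and $\sum_i1/k_i(s)\lesssim\log^2n$. Summing over $i$ with Cauchy–Schwarz and (2),

$$\sum_i\|v_m-v_m^i\|\lesssim d\log n\sqrt{\Delta\Lambda}+\sqrt{n\Lambda}\,\sqrt{\tfrac\Delta n(d^2+dn\Lambda)\log^2n}.\qquad∎$$

**Proof of Theorem 1.** The bound decreases in $\gamma$, so take $\gamma=\gamma_S$. Put $\chi=\gamma^2\tau$, $r=\|w_t\|$, $\rho=\gamma r$ and $L_s=L(w_s)$. Since $\sigma_t\le2$, we may assume that $n$ is large and $\chi\ge1/n$.

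*Windows.* Put $s_l=2^l-1$ for $l\ge0$, and $s_{-1}=0$. For each $l\ge0$ with $s_l<t$, window $l$ runs from $s_l$ to $\min\{s_{l+1},t\}$. By Lemma 1(b), Lemma 4 applies to it with $\Delta_l=\eta2^l\le\tau$ and $\Lambda_l=L_{s_{l-1}}$.

Consider the runs that use $L$ up to a window boundary and $L^i$ afterwards. They interpolate between $w_t^i$ and $w_t$. By non-expansiveness, two consecutive runs differ at time $t$ by at most their difference at the end of the window between them. Since $\big\|\frac x{\|x\|}-\frac y{\|y\|}\big\|\le2\|x-y\|/\|x\|$, we obtain

$$\sigma_t(S)\lesssim\frac{\log n}r\Big(\frac dn\Sigma_1+\sqrt{\frac dn}\,\Sigma_2\Big),\qquad\Sigma_1=\sum_l\sqrt{\Delta_l\Lambda_l},\quad\Sigma_2=\sum_l\Lambda_l\sqrt{\Delta_l}.\tag{4}$$

*Loss and norm.* Apply Lemma 1(c) with $u$ equal to $K/\gamma$ times the max-margin direction, where $K\ge0$. As $L(u)\le e^{-K}$,

$$L_t\le e^{-K}+\min\{K^2/2,\ \rho K\}/\chi.\tag{5}$$

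Some sample has $w_t\cdot z_j\le\rho$, so $L_t\ge e^{-\rho}/(2n)$. The choice $K=\rho+\log4n$ makes $e^{-K}\le L_t/2$. Hence

$$\frac{e^{-\rho}}{2n}\le L_t\le\frac{2\rho(\rho+\log4n)}\chi.\tag{6}$$

*Case $\chi\le n^4$.* Lemma 1(c) with $u=w_t$ gives $2\eta s(L_s-L_t)\le r^2$ for $1\le s\le t$. Applied to the first step alone, it gives $\|w_1\|\le2r$. By convexity, $L_0-L_t\le\|w_1\|r/\eta\le2r^2/\eta$. Thus every window has

$$\Lambda_l\le L_t+\min\{1,4r^2/\Delta_l\}.$$

Summing over the geometric sequence $\Delta_l$,

$$\Sigma_1\lesssim\sqrt{\tau L_t}+r\log(2+\tau/r^2),\qquad\Sigma_2\lesssim L_t\sqrt\tau+r.$$

By (6), $1/\rho\lesssim1+n\log n/\chi$, so $\tau/r^2=\chi/\rho^2\le n^9$. By (6) and $L_t\le1$, we also have

$$L_t\le\min\{1,2r^2/\tau\}+2r\log(4n)/(\gamma\tau).$$

Therefore

$$\Sigma_1\lesssim r\log n\,\big(1+\sqrt{n/\chi}\big),\qquad\Sigma_2\lesssim r\big(1+\log n/\sqrt\chi\big).$$

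Insert these into (4), and use $\log(2+\chi)\lesssim\log n$.

*Case $\chi>n^4$.* Now (6) gives $\rho\gtrsim\log\chi$. Put $\chi_l=\gamma^2\Delta_l$. Applying (5) at earlier times $s$, with $K=\log(e+\gamma^2\eta s)$, gives

$$\Lambda_l\lesssim\min\{1,\log^2(e+\chi_l)/\chi_l\}.$$

Hence $\Sigma_2\lesssim1/\gamma\lesssim r/\log\chi$. Also, the windows with $\chi_l<16n^2$ contribute $O(\log^2n/\gamma)$ to $\Sigma_1$.

For $s\ge s^*=\lceil n^2/(\eta\gamma^2)\rceil$, the same estimate gives $L_s\le(\log2)/n$. All margins are then nonnegative, so $g\ge\ell/2$ at each of them. Projecting the gradient on the max-margin direction gives $\|\nabla L(w_s)\|\ge\gamma L_s/2$. Lemma 1(b) then yields $1/L_{s+1}\ge1/L_s+\eta\gamma^2/8$, so $L_s\le16/(\eta\gamma^2s)$ for $s\ge2s^*$.

Each of the $O(\log\chi)$ remaining windows thus contributes $O(1/\gamma)$. So $\Sigma_1\lesssim(\log^2n+\log\chi)/\gamma\lesssim r\log n$, and (4) gives the theorem. ∎

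## A.2 Proof of Theorem 2

Lemma 5 locates the near-minimizers of the loss in the variables $\theta$. Lemma 6 shows that gradient descent reaches them. We then estimate the probability that both lemmas apply.

Let $N_\pm$ be the two voter counts, and let $k=N_+-N_-$. Call a sample *regular* if

- it contains exactly one anchor;
- it contains every wall, and at most $N$ wall samples in total;
- $|N_\pm-N/2|\le c_0\sqrt N$.

Let $F(\theta)$ be the sum of $\ell(\lambda(\theta))$ over its voters, anchor and walls.

**Lemma 5.** *There are absolute constants $c_0\in(0,1]$ and $N_0$ such that the following holds for $N\ge N_0$ and every regular sample. If $F(\theta)\le\inf F+\kappa/100$, then*

$$\|(p,a,h)\|\le2\log N,\qquad\tfrac14\le(-1)^k\xi\le1.$$

*In particular, $F$ attains its infimum.*

*Proof.* Asymptotic notation refers to $N\to\infty$, uniformly in $c_0\le1$. Put $\nu=4\log N/P=o(\kappa)$, and let

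$$V(p,a)=N_+\ell(p+a)+N_-\ell(p-a),\qquad F_0(p,a)=V(p,a)+\ell(-p).$$

If every wall form is at least $P\nu$, the walls contribute at most $N^{-3}=o(\kappa)$ to $F$.

*Step 1: localization.* The point $(\log N,0,\kappa+\nu,0)$ shows that

$$\inf F\le F_0(\log N,0)+2\kappa=\log N+O(1).$$

Since $\ell(x)\ge-x$, every wall form at $\theta$ is at least $-P\nu$. In particular $h\ge-\nu$, so $F_0(p,a)\le F_0(\log N,0)+3\kappa$.

At $(\log N,0)$, the gradient of $F_0$ is $(N-N_+-N_-,\,-k)/(N+1)=O(N^{-1/2})$. On the unit disc around this point, the voter terms make the Hessian at least $cI$. By convexity,

$$|p-\log N|+|a|=O(N^{-1/2}),\qquad b=1+O(N^{-1/2}).$$

Also $p+h\le F(\theta)$, so $h=O(1)$. This proves the norm bound. Fix an absolute $C_1\ge4$ such that $a\in I=[-C_1N^{-1/2},C_1N^{-1/2}]$.

*Step 2: the walls.* Put $\bar A=A/b=O(\sqrt N)$ and $s=\operatorname{dist}(\bar A,2\mathbb Z)$. The nearest even and odd integers to $\bar A$ are both wall indices, at distances $s$ and $1-s$. Hence

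$$\begin{aligned}E&:=\max_j\,[2jA-(j^2-1)b-(-1)^j\xi]\\&=b(\bar A^2+1)+\max\{-bs^2-\xi,\ -b(1-s)^2+\xi\}\\&=A^2/b+b\,\omega+\big|\xi-b(\tfrac12-s)\big|,\end{aligned}$$

where $\omega=1-\frac12(s^2+(1-s)^2)\in[\frac12,\frac34]$. Step 1 gives $h\ge\kappa E-\nu$, so

$$F(\theta)\ge V(p,a)+\ell(-p-\kappa E)-\nu.\tag{7}$$

For any $a'\in I$, form a competitor with the same $p$, marking its quantities by primes. Take $\xi'=b(\frac12-s')$ and $h'=\kappa E'+\nu$. This gives

$$\inf F\le V(p,a')+\ell\big(-p-\kappa(A'^2/b+b\omega')\big)+o(\kappa).\tag{8}$$

For $x\ge0$, the function $x\mapsto\ell(-p-x)$ has slope in $[\frac12,1]$. Comparing (7) with (8) at $a'=a$ therefore gives

$$\big|\xi-b(\tfrac12-s)\big|\le1/40.\tag{9}$$

*Step 3: the count.* Define

$$\varphi(x)=V(p,x)+\ell\Big(-p-\frac{(\alpha-1)x^2}{2b}\Big).$$

Since $\kappa A^2=(\alpha-1)a^2/2$, (7) and (8) give $\varphi(a)\le\min_I\varphi+\kappa$. Direct differentiation gives

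$$\varphi'(0)=-kg(p)=-\frac kN\big(1+O(N^{-1/2})\big),\qquad\varphi''=\alpha\big(1+O(N^{-1/2})\big)\ \text{ on }I.$$

As $|k|\le2c_0\sqrt N$, the function $\varphi$ has a critical point $a^*\in I$ with $\alpha Na^*=k+O(c_0)$. As $\varphi''\ge1$ on $I$, we have $|a-a^*|\le\sqrt{2\kappa}$. This means $|A-\alpha Na^*|\le\sqrt{\alpha-1}=1/10$.

Thus $|\bar A-k|\le1/10+O(c_0)+o(1)\le1/8$, once $c_0$ is small and $N$ is large. It follows that $(-1)^k(\frac12-s)\in[\frac38,\frac12]$. Now (9) gives the claim on $\xi$. ∎

**Lemma 6.** *Let $n\ge n_0$, $N_0\le N\le n/2$, $\tau\ge n^{10}$ and $\gamma^2\tau/n\le\kappa/3600$. Run gradient descent on a regular sample of at most $n$ points, with normalization $1/n$, from any point $w_0$ of the unit ball. Then*

$$\|w_t\|\le5R,\qquad(-1)^kw_t[4]\ge R/4.$$

*Proof.* We have $R\gtrsim\sqrt{\tau/n^3}\ge\tau^{0.35}\ge n^{3.5}$. So $R\ge12P\log N$ and $R\ge2+\log\tau$ for large $n$.

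The sixth coordinate evolves separately. Its increments lie between $0$ and $\eta\min\{1,e^{-w[6]}\}$. It overshoots $\log\tau$ by at most $1$, and afterwards grows by at most $1$. Hence $|w_t[6]|\le2+\log\tau\le R$.

Now consider the first five coordinates. Let $\theta$ correspond to $w_t$, and let $\widetilde F$ be the total loss of the voters, anchor and walls at $w_t$. Let $u$ correspond to a minimizer of $F$, with $u[5]=0$. By Lemma 5, $\|w_0-u\|\le2R$. Lemma 1(b,c) gives

$$\widetilde F-\min F\le\frac n{2\tau}\big(4R^2-w_t[5]^2\big)=\frac\kappa{200}-\frac{n\,w_t[5]^2}{2\tau}.$$

Put $\mu=\sqrt2\gamma|w_t[5]|$ and $\theta'=\theta+\mu(1,0,1,0)$. Each voter and wall form at $\theta'$ is at least the corresponding margin at $w_t$. The anchor form at $\theta'$ is smaller than its margin at $w_t$ by at most $3\mu$. Therefore $F(\theta')\le\widetilde F+3\mu$. Moreover,

$$3\mu\le\frac{n\,w_t[5]^2}{4\tau}+\frac{18\gamma^2\tau}n\le\frac{n\,w_t[5]^2}{4\tau}+\frac\kappa{200}.$$

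Combining these inequalities,

$$F(\theta')-\min F+\frac{n\,w_t[5]^2}{4\tau}\le\frac\kappa{100}.$$

So $|w_t[5]|\le4R$ and $\mu\le\kappa$, and Lemma 5 applies to $\theta'$. The first three coordinates of $w_t$ then have norm at most $4P(2\log N+1)\le R$. Since $\theta$ and $\theta'$ have the same $\xi$, we get $(-1)^kw_t[4]\in[R/4,R]$. Altogether $\|w_t\|^2\le19R^2$. ∎

**Proof of Theorem 2.** Put $X=\min\{1,1/(\gamma\sqrt{n\tau})\}$ and $N=\lfloor c_1nX\rfloor$, where $c_1=\frac1{60}\sqrt{(\alpha-1)/(2\alpha^2)}$.

Suppose $N\ge N_0$. Then the hypotheses of Lemma 6 hold, and we use the parity distribution. Consider the event that $S^i$ is regular with the stronger bound $|N_\pm-N/2|\le c_0\sqrt N-1$. We show that it has probability at least $c$, after enlarging $N_0$ if necessary.

- There is exactly one anchor with probability $(1-1/n)^{n-1}\ge1/e$. Condition on this.
- The voter counts are two multinomial counts, with means $N/2+O(1)$ and covariance between $cNI$ and $NI$. By the bivariate central limit theorem, they lie in the required range with probability bounded below, uniformly in $n\ge2N$.
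- Some wall is missing with probability $O(N^{2/3}e^{-N^{1/4}/2})$. By Markov's inequality, there are more than $N$ wall samples with probability $O(N^{-1/12})$.

Independently, $z_i$ is a voter with probability $N/n$. In that case $S$ and $S^i$ are both regular, and their values of $k$ have opposite parity. By Lemma 6, the fourth coordinates of the two normalized outputs have opposite signs and absolute value at least $1/20$. This happens with probability at least $cN/n\gtrsim X+1/n$.

Suppose instead $N<N_0$, so that $X\lesssim1/n$. Use the distribution with mass $1/n$ on $e_2$ and the rest on $e_1$. Its margin is $1/\sqrt2$. With probability at least $1/(en)$, the point $z_i$ is the only copy of $e_2$.

The coordinates evolve separately, and a coordinate with no sample does not move. A coordinate that starts in $[-1,1]$ and has a sample ends in $[\frac12\log\tau,\,2+\log\tau]$. The upper bound was shown in Lemma 6. For the lower bound, a coordinate that stayed below $\frac12\log\tau$ would increase by at least $\sqrt\tau/(2n)$, which is a contradiction.

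So for large $n$, the normalized second coordinate is at least $1/3$ on $S$ and at most $2/\log\tau$ on $S^i$. The difference exceeds $1/10$. ∎

## A.3 Proof of Theorem 3

Use the ratchet dataset, for which $e_4$ has margin $\gamma$. Put $\chi=\gamma^2\tau$, $t_0=\lfloor1/(\eta\gamma^2)\rfloor\le t$ and $t_1=\lceil200M^2/\eta\rceil$. We compare the run on $S$ with the run on $S^i$, where $z_i$ is a minority point.

*Both runs.* For $s\le t_0$, we have $0\le\gamma w[4]\le1$. Whenever $w[1]\le2M$ in this period, its increment is at least

$$\frac\eta n\Big(\frac n2\cdot\frac{g(2)}{2M}-m\Big)\ge\frac\eta{100M}.$$

No step changes $w[1]$ by more than $1$. So $w[1]\ge M$ for $t_1\le s\le t_0$. If also $|w[2]|\le1/\beta$, each minority margin is at most $2-4\log n$, and its weight $g$ is at least $1-n^{-2}$.

*The run on $S$.* By symmetry, $w[2]=0$ throughout. The minority weights therefore give

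$$\|w_t\|\ge w_t[4]\ge\gamma\eta(t_0-t_1)\,m/n\gtrsim1/(\gamma\log n).$$

The increments of $w[3]$ lie between $0$ and $\eta e^{-w[3]/2}$, so $w_t[3]\le2+2\log\tau$. Since $\log\tau\le\sqrt n+2\log(1/\gamma)$ and $\gamma\le n^{-2}$,

$$w_t[3]/\|w_t\|\lesssim\gamma\log n\log\tau\lesssim n^{-3/2}\log n.\tag{10}$$

*The run on $S^i$.* By symmetry, assume that $z_i$ has second coordinate $-\beta$. The loss stays at most $\log2$, so both ratchet margins are at least $-n$. Hence $w[3]\ge|w[2]|-4n$ for $s\le t_0$. Recall that $w[3]$ never decreases and that $1/\beta\ge n^{3/2}$.

We claim that $w^i_t[3]\ge1/(20\beta)$. This is immediate if $|w[2]|>1/\beta$ at some $s\le t_0$. Otherwise, consider $w[2]+w[3]$. The ratchet points contribute nonnegatively to its increments. For $s<t_1$, the minority points contribute at least $-\eta\beta$ per step. For $t_1\le s<t_0$, they contribute at least

$$\frac{\eta\beta}n\big(m(1-n^{-2})-(m-1)\big)\ge\frac{\eta\beta}{2n}.$$

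Since $\eta t_0\ge n/(2\beta^2)$ and $\eta t_1=O(\log^2n)$, we get $w[2]+w[3]\ge1/(5\beta)$ at time $t_0$. Then $2w[3]\ge1/(5\beta)-4n$, which proves the claim.

Lemma 1(c) with $u=\gamma^{-1}\log(2+\chi)\,e_4$ gives $\|w_t^i-u\|^2\le\|u\|^2+2/\gamma^2$. So $\|w_t^i\|\lesssim\log(2+\chi)/\gamma$, and

$$\frac{w_t^i[3]}{\|w_t^i\|}\gtrsim\frac1{\sqrt n\log(2+\chi)}\ge\frac1n.$$

For large $n$, (10) is at most half of this lower bound. The minority points form a fraction $2m/n\gtrsim1/\log n$ of the sample, which proves the theorem. ∎

## A.4 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The upper bounds follow from Theorem 1 and $\sigma_t\le2$.

For the lower bound in (a), Theorem 2 gives the first and third terms, because a supremum dominates an expectation. If $\gamma^2\tau<1$, the second term is at most twice the first. If $\log(2+\gamma^2\tau)>\sqrt n$, it is at most the third. Otherwise Theorem 3 applies. Extra coordinates are filled with zeros.

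For the lower bound in (b), take $t=\lfloor c'/(\eta\gamma^2n\epsilon^2)\rfloor$ with $c'$ a small absolute constant. Then $\eta t\ge n^{10}$ for large $n$, and Theorem 2 gives $\mathbb E\,\sigma_t(S)>\epsilon$. ∎

**Proof of Corollary 2.** Lemma 6 allows any initialization in the unit ball. On a regular sample, every head therefore lies in the convex set

$$\{w:\ \|w\|\le5R,\ \ (-1)^kw[4]\ge R/4\},$$

and so does their average. In the case $N<N_0$, the bounds on the coordinates also allow these initializations and are preserved by averaging. The proof of Theorem 2 then applies unchanged. ∎
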